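# The price of concentricity in diagonal relaxations of cardinality minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The diagonal relaxation bounds the minimum cardinality of a point in an ellipsoid by passing to the best enclosing ellipsoid that is coordinate-aligned and has the same center. This paper asks how much is lost by keeping the same center. The question is answered, with sharp constants, for randomly oriented ellipsoids with random centers, under a boundedness assumption on the axis lengths. In dimension $N$, an optimal solution has about $(3N^2)^{1/3}$ zero components. The concentric relaxation overestimates this number by $(1+o(1))\,s\sqrt N$, where $s$ is the coefficient of variation of the squared axis lengths. When the center is free, the overestimate falls to $(1+o(1))\,s^4(\log N)^2/36$. After rounding, the free-center bound equals that of the optimal perspective relaxation, so the second law also gives the asymptotic integrality gap of this semidefinite program. Its proof rests on a change of variables that nearly decouples the optimal solution from the matrix defining the ellipsoid.

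## 1 Introduction

We study lower bounds for the problem

$$\min_{x\in\mathbb R^N}\ \|x\|_0\qquad\text{s.t.}\qquad (x-c)^TQ(x-c)\le\gamma, \tag{1.1}$$

where $\|x\|_0$ counts nonzero components, $Q\succ0$ and $\gamma>0$. The feasible set is an ellipsoid $\mathcal E_Q$ with center $c$. We write $K^*$ for the largest number of zero components of a point in $\mathcal E_Q$. Problem (1.1) and its variants arise in filter design, subset selection and portfolio optimization, and their solution by branch-and-bound depends on good bounds on $K^*$.

The problem is solved by sorting when the ellipsoid is coordinate-aligned. Wei [20] therefore enclosed $\mathcal E_Q$ in a coordinate-aligned ellipsoid and optimized its axis lengths, obtaining a bound $K_d\ge K^*$ called the diagonal relaxation. Related geometric bounds appear in [10, 11] and, for integer variables, in [6]. For uniformly random eigenvectors, [20] bounds $K_d/K^*$ by roughly the ratio of the mean eigenvalue of $Q$ to the smallest. The enclosing ellipsoid in [20] is centered at $c$, a restriction adopted for simplicity. Its cost does not seem to have been examined.

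A second line of work concerns the perspective relaxation [9]. Its strongest version is a semidefinite program [21, 7], which is equivalent to Shor's relaxation [12]. For regression with a planted sparse signal, it is known that a perspective relaxation can be exact with high probability [18], and that the gap of a semidefinite relaxation can tend to zero [5]. Squared logarithms occur in gap bounds for random integer linear programs [14], where the gap comes from rounding a few fractional variables. Semidefinite programs over correlation matrices with a random homogeneous objective are understood to first order [16] and beyond [8]. We know of no earlier result that determines the asymptotic value of a nonvanishing gap of the optimal perspective relaxation on random instances.

In this paper we compare $K_d$ with the bound $K_f$ obtained when the center of the enclosing ellipsoid is also optimized. The eigenvectors and the center $c$ are drawn as in the experiments of [20]. Under Assumption 2.1 on the eigenvalues, we prove that $K^*\sim(3N^2)^{1/3}$ and

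$$K_d-K^*\sim s\sqrt N,\qquad K_f-K^*\sim\frac{s^4}{36}\log^2N,\qquad\text{where}\quad s^2=\frac{N\operatorname{tr}Q^{-2}}{(\operatorname{tr}Q^{-1})^2}-1. \tag{1.2}$$

Thus concentricity accounts for almost all of the gap of the diagonal relaxation. By comparison, the ratio guarantee of [20] allows a gap of order $N^{2/3}$. The second law is much finer than our estimates of $K^*$ itself, so its proof compares the relaxation directly with the unknown optimal solution.

Sect. 2 describes the random instances and collects estimates. The concentric relaxation is analyzed in Sect. 3 and the free-center relaxation in Sect. 4. Sect. 5 concludes.

### 1.1 Notation

We write $[K]=\{1,\dots,K\}$. Subvectors and submatrices are denoted $x_Z$ and $A_{YZ}$, the indicator of $Z$ is $1_Z$, and $\circ$ is the entrywise product. Unmarked norms are Euclidean or spectral. Throughout,

$$\alpha=(3/N)^{1/3},\qquad \ell=\log N,$$

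and $N$ is large. The letter $C$ denotes positive constants that depend only on the constant $L$ in Assumption 2.1. "With high probability" (w.h.p.) means with probability tending to one, and asymptotic statements about random quantities are understood to hold w.h.p. A GOE matrix is symmetric, with independent centered Gaussian entries of variance 1 above the diagonal and variance 2 on it.

## 2 Preliminaries

Sect. 2.1 recalls the characterizations of $K^*$ and $K_d$. Sect. 2.2 introduces the random model, and Sect. 2.3 gives a method for constructing enclosing ellipsoids.

### 2.1 Feasibility conditions

As shown in [20, Sects. 2.1 and 4.1], $\mathcal E_Q$ contains a point vanishing on $Z$ if and only if

$$F(Z):=c_Z^T\big((Q^{-1})_{ZZ}\big)^{-1}c_Z\le\gamma .$$

Moreover, $K^*$ and $K_d$ are the largest $K$ for which the nondecreasing functions

$$E_0(K)=\min_{|Z|=K}F(Z),\qquad E_d(K)=\max_{\substack{0\preceq D\preceq Q\\ D\text{ diagonal}}}\ \min_{|Z|=K}\sum_{n\in Z}D_{nn}c_n^2 \tag{2.1}$$

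are respectively at most $\gamma$.

### 2.2 Random instances

Let $Q=V\operatorname{Diag}(\lambda)V^T$. Let $B$ be the diagonal matrix with $B_{nn}=N\lambda_n^{-1}/\sum_k\lambda_k^{-1}-1$, so that $\operatorname{tr}B=0$ and $\operatorname{tr}B^2=Ns^2$.

**Assumption 2.1** The eigenvalues are deterministic and satisfy $\|B\|\le L$ and $s\ge1/L$ for a constant $L$. The matrix $V$ is uniformly distributed on the orthogonal group, and $\gamma=1$. Given $Q$, the $c_n$ are independent and uniform on $[-\sqrt{(Q^{-1})_{nn}},\sqrt{(Q^{-1})_{nn}}]$.

The distributions of $V$ and $c$ are those of [20, Sect. 5.1]. A bounded condition number implies the bound on $\|B\|$ but is not required. For example, conditioning on the eigenvalues covers the $1/\lambda^2$ ensemble of [20], for which $s^2\to1/3$.

All the bounds considered are invariant under rescaling of the coordinates. We may therefore assume that

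$$Q^{-1}=R=I+A,\qquad A_{nn}=0,\qquad c\text{ is uniform on }[-1,1]^N.$$

Here $R$ is obtained by scaling $I+H$ to unit diagonal, where $H=VBV^T$ is independent of $c$. Since inversion reverses the semidefinite order,

$$\operatorname{Diag}(\delta)\succeq A\quad\Longrightarrow\quad\delta\ge0\ \text{ and }\ \operatorname{Diag}\big(1/(1+\delta_n)\big)\preceq Q. \tag{2.2}$$

We use two standard facts. First, a function on $SO(N)$ that is 1-Lipschitz in the Frobenius norm deviates from its mean by more than $y$ with probability at most $2e^{-Ny^2/C}$ [15, Ch. 5]. This applies to functions of $H$, because changing the sign of a column of $V$ does not change $H$. Second, there is a net of at most $9^k$ unit vectors on which $\max|x^TMx|\ge\|M\|/2$ for every symmetric $k\times k$ matrix $M$. The same holds for general $M$ with $x^TMy$ and pairs of net vectors [19, Sect. 4.4].

**Lemma 2.2** *Let $U$ be a fixed index set and $k\ge\max(|U|,1)$. Each of the following holds with probability at least $1-e^{-k}$.*

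*(a) $\|H_{UU}\|\le C\sqrt{k/N}$.*

*(b) For a fixed set $P$ disjoint from $U$ and a fixed positive diagonal matrix $G$ indexed by $P$,*

$$\|H_{UP}GH_{PU}-\mu I\|\le C(\sqrt{\mu\theta}+\theta),$$

*where $\mu=\mathbb E[H_{12}^2]\operatorname{tr}G=(s^2+O(1/N))\operatorname{tr}G/N$ and $\theta=k\|G\|/N$.*

*Proof* Fix a unit vector $x$ supported on $U$. The function $x^THx$ is $2L$-Lipschitz in $V$ and has mean zero. A union bound over the net gives (a).

We have $\mathbb E\|Hx\|^2=s^2$ and $\mathbb E(x^THx)^2=O(1/N)$. Invariance under rotations fixing $x$ then gives $\mathbb E(Hx)_n^2=\mathbb EH_{12}^2=(s^2+O(1/N))/N$ for $n\notin U$. So $f=\|G^{1/2}(Hx)_P\|$ satisfies $\mathbb Ef^2=\mu$. It is $2L\|G\|^{1/2}$-Lipschitz, so its variance is at most $C\|G\|/N$. Hence $|f-\sqrt\mu|\le C\sqrt\theta$ on the whole net with the stated probability, which gives (b). ∎

Apply part (a) to all pairs with $k=3\ell$, and to all sets of size at most $4N\alpha$ with $k=5N\alpha\ell$. It follows that w.h.p.

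$$\max_{i,n}|A_{in}|+\|A-H\|\le C\sqrt{\ell/N}, \tag{2.3}$$

$$\|A_{UU}\|\le C\sqrt{\alpha\ell}\quad\text{for all }|U|\le4N\alpha. \tag{2.4}$$

Label the coordinates in increasing order of $|c_n|$, which does not change the law of $H$ given $c$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p.

$$\big||c_n|-n/N\big|\le\sqrt{\ell/N}\quad\text{for all }n. \tag{2.5}$$

Consequently $S_K:=\sum_{n\le K}c_n^2=(K/N\alpha)^3+o(1)$ for $K\le4N\alpha$. For $|Z|\le4N\alpha$, (2.4) gives

$$F(Z)=\|c_Z\|^2-c_Z^TA_{ZZ}c_Z+O(\alpha\ell)\|c_Z\|^2=\big(1+O(\sqrt{\alpha\ell})\big)\|c_Z\|^2. \tag{2.6}$$

Hence $K^*\sim N\alpha=(3N^2)^{1/3}$. Furthermore, if $K\sim N\alpha$ and $Z$ attains $E_0(K)$, then

$$\sum_{n\in Z\triangle[K]}|c_n^2-c_K^2|=\|c_Z\|^2-S_K\le C\sqrt{\alpha\ell}. \tag{2.7}$$

### 2.3 Dominating diagonal matrices

In view of (2.2), we need diagonal matrices that dominate $A$ and are small on a chosen set $T_0$.

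**Lemma 2.3** *Let $T_0\subseteq\dots\subseteq T_J=[N]$ and $P=[N]\setminus T_0$. Let $G$ be a positive diagonal matrix indexed by $P$. Suppose that $\|A_{T_jT_j}\|\le2^{j/2}a$ for all $j$, and that $G_{nn}\le2^{-j}/\theta$ for $n\in T_j\setminus T_{j-1}$. Then*

$$\|G^{1/2}A_{PP}G^{1/2}\|\le\rho:=a\sqrt{2J}/\theta,\qquad\|A_{T_0P}GA_{PT_0}\|\le Ja^2/\theta .$$

*Suppose in addition that $\rho<1$, that $\delta_n=1/G_{nn}$ on $P$, and that*

$$\operatorname{Diag}(\delta_{T_0})\succeq A_{T_0T_0}+(1-\rho)^{-1}A_{T_0P}GA_{PT_0}.$$

*Then $\operatorname{Diag}(\delta)\succeq A$.*

*Proof* Partition $P$ into the shells $T_j\setminus T_{j-1}$. For $1\le i\le j$, block $(i,j)$ of $G^{1/2}A_{PP}G^{1/2}$ has norm at most $2^{-i/2}a/\theta$. Each block of $G^{1/2}A_{PT_0}$ has squared norm at most $a^2/\theta$. Summing squared block norms gives both bounds. Since $G^{-1}-A_{PP}\succeq(1-\rho)G^{-1}$, the last claim follows by taking a Schur complement. ∎

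## 3 Concentric relaxation

This section establishes the first law in (1.2).

**Theorem 3.1** *Under Assumption 2.1, $(K_d-K^*)/(s\sqrt N)\to1$ in probability.*

In particular $K_d/K^*\to1$, and the eigenvalues affect the leading term of the gap only through $s$. Sect. 3.1 reduces the relevant semidefinite program to a Gaussian one and evaluates it. Sect. 3.2 completes the proof.

### 3.1 A Gaussian semidefinite program

**Lemma 3.2** *Let $T$ be a fixed set of size $M\sim N\alpha$. There is a coupling of $A$ with an $M\times M$ GOE matrix $W$ such that $\|A_{TT}-sN^{-1/2}W\|\le C\alpha$ w.h.p.*

*Proof* Let $\Gamma$ be an $N\times M$ standard Gaussian matrix. The rows of $V$ indexed by $T$ may be taken to be the columns of $\Gamma(\Gamma^T\Gamma)^{-1/2}$. Bernstein's inequality and a net give, w.h.p.,

$$\|\Gamma^TB^i\Gamma/N-(\operatorname{tr}B^i/N)I\|\le C\sqrt\alpha,\qquad i=0,1,2. \tag{3.1}$$

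Together with (2.3), this yields $\|A_{TT}-\Gamma^TB\Gamma/N\|\le C\alpha$.

Consider the part of column $j$ of $\Gamma^TB\Gamma/(s\sqrt N)$ above the diagonal. Given the first $j-1$ columns of $\Gamma$, it is centered Gaussian. Its covariance $\Sigma_j$ is the leading block of order $j-1$ of $\Gamma^TB^2\Gamma/(s^2N)$, which is almost surely invertible because $\operatorname{rank}B\ge N/L^4>M$. Write this part as $\Sigma_j^{1/2}w^j$. The $w^j$ are independent standard Gaussian vectors. Use them as the upper triangle of $W$, and add an independent diagonal.

Let $N_j=\Sigma_j^{1/2}-I$ if this matrix has norm at most $C\sqrt\alpha$, and let $N_j=0$ otherwise. By (3.1), the first case holds for all $j$ w.h.p. For unit vectors $x,y$, the sum $\sum_jx_j\,y_{[j-1]}^TN_jw^j$ has conditionally centered Gaussian terms with variances at most $C\alpha x_j^2$. It is therefore sub-Gaussian with variance proxy $C\alpha$. By a net argument, the triangular matrix with columns $N_jw^j$ has norm $O(\sqrt{\alpha M})$. This is $O(\alpha)$ after multiplication by $sN^{-1/2}$. Finally, the diagonal entries of $\Gamma^TB\Gamma/N$ and of $N^{-1/2}W$ are $O(\sqrt{\ell/N})$. ∎

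For equal weights, the next lemma is due to Montanari and Sen [16]. Its dual solution has the form suggested by Lehner's formula [13], and its primal solution uses Gaussian conditioning in the manner of Bolthausen [3].

**Lemma 3.3** *Let $W$ be an $M\times M$ GOE matrix with $M\to\infty$. Let $w$ be a fixed positive vector with $\max_nw_n\le C\|w\|/\sqrt M$. Then w.h.p. there exist a vector $\delta$ with $\operatorname{Diag}(\delta)\succeq W$ and a matrix $X\succeq0$ with $X_{nn}=w_n^2$ such that*

$$\sum_n\delta_nw_n^2\le(2+o(1))\|w\|_1\|w\|,\qquad\operatorname{tr}(WX)\ge(2-o(1))\|w\|_1\|w\|.$$

*Proof* Normalize $\|w\|=1$, so that $\|w\|_1\ge\sqrt M/C$, and let $\Omega=\operatorname{Diag}(w)$.

The Sudakov–Fernique inequality [2, Thm. 2.2.3] states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. For unit vectors,

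$$\operatorname{Var}(x^TWx-y^TWy)=4\big(1-(x^Ty)^2\big)\le4\|x-y\|^2.$$

With $g$ a standard Gaussian vector, we obtain

$$\mathbb E\lambda_{\max}(W-\Omega^{-1})\le\mathbb E\max_{\|x\|=1}(2g^Tx-x^T\Omega^{-1}x)\le\mathbb E\,g^T\Omega g=\|w\|_1 .$$

By the Gaussian Poincaré inequality, this eigenvalue has variance at most 2. Thus $\delta_n=1/w_n+(1+o(1))\|w\|_1$ has the required properties.

To construct $X$, fix an integer $q$ and an independent standard Gaussian vector $g^1$. For $j=1,\dots,q^2$, obtain $x^j$ by orthonormalizing $\Omega g^j$ against $x^1,\dots,x^{j-1}$. Let $\Pi_j$ project onto the span of $x^1,\dots,x^j$, and set

$$g^{j+1}=(I-\Pi_j)Wx^j+\Pi_j\hat g^j,$$

where $\hat g^j$ is a fresh standard Gaussian vector. By induction and rotation invariance, given $g^1,\dots,g^j$ and $Wx^1,\dots,Wx^{j-1}$, the compression of $W$ to the range of $I-\Pi_{j-1}$ is a GOE matrix. So the $g^j$ are independent standard Gaussian vectors, and each $(x^j)^TWx^j$ is centered with variance 2. The law of large numbers gives $\|x^j-\Omega g^j\|=o(1)$ and, for $i>j$,

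$$(x^i)^TWx^j=(x^i)^Tg^{j+1}=\|w\|_1\,1_{\{i=j+1\}}+o(\sqrt M).$$

Let $\Xi$ be the $M\times q$ matrix whose $k$th column is $q^{-1}\sum_{j=(k-1)q+1}^{kq}\Omega g^j$. Since $\|W\|\le3\sqrt M$ w.h.p.,

$$\operatorname{tr}(\Xi^TW\Xi)=2(1-1/q)\|w\|_1+o(\sqrt M).$$

The entries of $\Xi$ are independent Gaussians, with variance $w_n^2/q$ in row $n$. Rescaling each row to length $w_n$ changes $\Xi$ by at most $2/q+o(1)$ in squared Frobenius norm, and hence changes the trace by $O(\sqrt{M/q})$. Take $X$ to be the Gram matrix of the rescaled rows. As $q$ is arbitrary, the claim follows. ∎

### 3.2 The asymptotic gap

*Proof (Theorem 3.1)* Condition on a vector $c$ satisfying (2.5), and let $K\sim N\alpha$ depend only on $c$. Note that $\alpha^2\sqrt N=\sqrt{3\alpha}$. We show that

$$E_0(K)=S_K+o(\sqrt\alpha),\qquad E_d(K)=S_K-s\alpha^2\sqrt N+o(\sqrt\alpha). \tag{3.2}$$

This suffices. If $K_0$ is the largest index with $S_{K_0}\le1$, then $S_{K_0+\lfloor y\sqrt N\rfloor}=1+(y+o(1))\alpha^2\sqrt N$ for bounded $y$. Taking $y=\pm\epsilon$ and $y=s\pm\epsilon$ in (3.2) gives $K^*=K_0+o(\sqrt N)$ and $K_d=K_0+(s+o(1))\sqrt N$.

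Let $T=[K]$. Concentration and (2.3) give $c_T^TA_{TT}c_T=O(\sqrt{\ell/N})$, so $E_0(K)\le S_K+o(\sqrt\alpha)$ by (2.6). Now let $Z$ attain $E_0(K)$, and consider $\sum_{n\in Z\triangle T}c_n^2$. By (2.7), the indices with $|c_n^2-c_K^2|\ge c_n^2/\ell^2$ contribute at most $C\ell^2\sqrt{\alpha\ell}$. By (2.5), there are $O(N\alpha/\ell^2)$ other indices, each contributing $O(\alpha^2)$. Thus $\|c\circ1_Z-c\circ1_T\|=O(1/\ell)$. Applying (2.4) to $Z\cup T$ gives

$$c_Z^TA_{ZZ}c_Z=c_T^TA_{TT}c_T+O(\sqrt{\alpha/\ell}).$$

With (2.6) and $\|c_Z\|^2\ge S_K$, this proves the first part of (3.2).

For the second part, note that for any $M\sim N\alpha$,

$$2sN^{-1/2}\|c_{[M]}\|_1\|c_{[M]}\|\sim s\alpha^2\sqrt N. \tag{3.3}$$

Take $X$ from Lemmas 3.2 and 3.3 with $w=(|c_n|)_{n\in T}$. If $D$ is feasible in (2.1), minimizing both sides of $x^TDx\le x^TQx$ over the coordinates outside $T$ shows that $D_{TT}\preceq R_{TT}^{-1}$. Therefore

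$$\sum_{n\in T}D_{nn}c_n^2\le\operatorname{tr}(R_{TT}^{-1}X)=S_K-\operatorname{tr}(A_{TT}X)+O(\alpha\ell).$$

By (3.3), this is the required upper bound on $E_d(K)$.

For the lower bound, let $M=\lceil(1+1/\ell)K\rceil$ and $T_j=[\min(2^jM,N)]$. Set $\delta_n=c_n^2/c_K^2-1$ for $n>M$. By (2.3), (2.5) and Lemma 2.2(a), Lemma 2.3 applies with $a=C\sqrt\alpha$, $\theta=1/(2\ell)$ and $J\le\ell$. It gives $\operatorname{Diag}(\delta)\succeq A$ as soon as $\operatorname{Diag}(\delta_{T_0})\succeq A_{T_0T_0}+C\alpha\ell^2I$. By Lemmas 3.2 and 3.3 and (3.3), this can be arranged with

$$\sum_{n\le M}\delta_nc_n^2\le s\alpha^2\sqrt N+o(\sqrt\alpha).$$

Let $D_{nn}=1/(1+\delta_n)$. Then $D_{nn}c_n^2=c_K^2$ for $n>M$, and $D_{nn}c_n^2\ge c_n^2-\delta_nc_n^2$ for $n\le M$. Every set $Z$ of size $K$ thus satisfies

$$\sum_{n\in Z}D_{nn}c_n^2\ge\sum_{n\in Z}\min(c_n^2,c_K^2)-\sum_{n\le M}\delta_nc_n^2\ge S_K-s\alpha^2\sqrt N-o(\sqrt\alpha).\qquad∎$$

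## 4 Free-center relaxation

We now allow the center to move. Sect. 4.1 identifies the resulting bound with a semidefinite program. Sect. 4.2 states the main theorem and derives two deterministic certificates. Sect. 4.3 describes the distribution of the optimal solution, and Sects. 4.4 and 4.5 use it to prove the theorem.

### 4.1 Derivation

For an ellipsoid $\{x:\sum_nD_{nn}(x_n-a_n)^2\le1\}$ containing $\mathcal E_Q$, consider the largest number of zero components of its points. Let $K_f$ be the minimum of this number over $D$ and $a$. Then $K^*\le K_f\le K_d$.

In the moment form of [7], the optimal perspective relaxation bounds $K^*$ by

$$K_p=\max\Big\{\sum_n\Big(1-\frac{(\mathbb Ex_n)^2}{\mathbb Ex_n^2}\Big):\ \mathbb E\,(x-c)^TQ(x-c)\le\gamma\Big\}. \tag{4.1}$$

Here the instance is fixed, $x$ ranges over random vectors, and $0/0=0$. This is a semidefinite program in the first two moments of $x$. The next proposition is a geometric form of the duality in [21, 7].

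**Proposition 4.1** *For every instance of (1.1), $K_f=\lfloor K_p\rfloor$.*

*Proof* Let $x$ be optimal in (4.1), and let $z_n\in[0,1]$ be the $n$th term of the objective. Given an enclosing ellipsoid, the S-lemma [4, App. B.2] provides $\mu\ge0$ such that, identically in $x$,

$$1-\sum_nD_{nn}(x_n-a_n)^2\ge\mu\big(\gamma-(x-c)^TQ(x-c)\big).$$

Taking expectations and using $\mathbb E(x_n-a_n)^2\ge a_n^2z_n$ gives $\sum_nz_nD_{nn}a_n^2\le1$. So the $\lfloor K_p\rfloor$ smallest numbers $D_{nn}a_n^2$ sum to at most 1, and $K_f\ge\lfloor K_p\rfloor$.

Conversely, suppose $K=\lfloor K_p\rfloor+1\le N$. The vectors $(\mathbb Ex_n,\mathbb Ex_n^2)_n$ feasible in (4.1) form a compact convex set. It is disjoint from the nonempty closed convex set

$$\Big\{(\bar x,y):\ y_n\ge\bar x_n^2\ \ \forall n,\ \ \sum_n\bar x_n^2/y_n\le N-K\Big\}.$$

Hence some functional $\sum_n(d_ny_n+e_n\bar x_n)$ is at most $\theta$ on the first set and at least $\theta+1$ on the second. The second set is closed under increasing $y$, so $d\ge0$. Increase all $d_n$ slightly, keeping the functional at most $\theta+\frac12$ on the first set. Then $\{x:\sum_n(d_nx_n^2+e_nx_n)\le\theta+\frac12\}$ is a coordinate-aligned ellipsoid that contains $\mathcal E_Q$ and no point with $K$ zeros. ∎

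### 4.2 The asymptotic gap

**Theorem 4.2** *Under Assumption 2.1, with $\Delta=s^4(\log N)^2/36$,*

$$\frac{K_f-K^*}{\Delta}\to1\qquad\text{and}\qquad\frac{K_p-K^*}{\Delta}\to1\qquad\text{in probability.}$$

The constant has the following informal explanation. At the optimum, each coordinate has a relative margin $h_n$ by which it prefers its status as zero or nonzero. Small margins occur with density $N\alpha$. The relaxation can give a nearly undecided coordinate a fractional status and let the other coordinates respond to it. The total response is $b\approx(s^2/N)\sum_n1/h_n\approx s^2\alpha\ell/3$, where the logarithm comes from the harmonic sum. A coordinate with margin $h<b$ then gains $(b-h)^2/(4b)$, and these gains add up to $N\alpha b^2/12\approx\Delta$.

For the proof, associate with a set $Z$ and its complement $Y$ the vectors

$$u_Z=R_{ZZ}^{-1}c_Z,\qquad u_Y=0,\qquad v=c-Au. \tag{4.2}$$

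Then $v_Z=u_Z$ and $F(Z)=u^TRu$. On $Z$, the vector $v$ holds the multipliers of the constraints $x_Z=0$. On $Y$, it holds the best values of the free variables. The next two lemmas bound the relaxation from above and below in terms of $v$.

**Lemma 4.3** *Let $\operatorname{Diag}(\delta)\succeq A$, $t>0$ and $y\in\mathbb R^N$. Put $p=Ay$, $\tilde u=u+y$ and $\tilde x=v-p-\tilde u$. Then*

$$t^2(K_f-|Z|)\le1-F(Z)-y^TAy+\sum_n\psi_n,$$

*where*

$$\psi_n=\max\Big\{\delta_n\tilde u_n^2,\ \ t^2-(v_n-p_n)^2+\frac{\delta_n\tilde x_n^2}{1+\delta_n}\Big\}-1_Z(n)\,(t^2-v_n^2+2v_np_n).$$

*Proof* Since $c=\tilde x+R\tilde u$, (2.2) gives

$$(x-c)^TQ(x-c)\ge\tilde u^TA\tilde u+\sum_n\Big[\tilde u_n^2+2\tilde u_n(\tilde x_n-x_n)+\frac{(\tilde x_n-x_n)^2}{1+\delta_n}\Big].$$

The set where the right side is at most 1 is a coordinate-aligned ellipsoid containing $\mathcal E_Q$, so it contains a point with at least $K_f$ zeros. The $n$th bracket is always at least $-\delta_n\tilde u_n^2$. At $x_n=0$ it equals $(v_n-p_n)^2-\delta_n\tilde x_n^2/(1+\delta_n)$. Therefore $t^2K_f$ is at most $1-\tilde u^TA\tilde u$ plus the sum of the maxima appearing in the $\psi_n$. To finish, substitute

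$$\tilde u^TA\tilde u=F(Z)+y^TAy+\sum_{n\in Z}(2v_np_n-v_n^2).\qquad∎$$

The second certificate replaces $1_Z$ by a relaxed indicator vector, following the Max-Cut interpretation in [7]. Its expectations refer to auxiliary randomness, with the instance fixed.

**Lemma 4.4** *Let $T\supseteq Z$ satisfy $\|A_{TT}\|\le1/2$. Let $\beta$ be a random vector supported on $T$ with $\mathbb E\beta_n^2=\mathbb E\beta_n=z_n$, and put $y=\beta\circ v-u$. If*

$$F(Z)+\sum_n(z_n-1_Z(n))v_n^2-\mathbb E\,y^TAy+2\|A_{TT}\|^2\,\mathbb E\|y\|^2\le1, \tag{4.3}$$

*then $K_p\ge\sum_nz_n$.*

*Proof* Consider the concave quadratic function

$$\Phi(w)=\mathbb E\big[2c^T(\beta\circ w)-(\beta\circ w)^TR(\beta\circ w)\big].$$

Substituting $c=v+Au$ shows that $\Phi(v)$ equals the sum of the first three terms in (4.3). We also have $c-R(\beta\circ v)=v-\beta\circ v-Ay$ and $\mathbb E\beta_n(1-\beta_n)=0$. Hence

$$\Phi(v+w)-\Phi(v)=\mathbb E\big[-2(Ay)^T(\beta\circ w)-(\beta\circ w)^TR(\beta\circ w)\big]\le2\,\mathbb E\|(Ay)_T\|^2,$$

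because $R_{TT}\succeq I/2$. So $\Phi\le1$ everywhere, and $\Phi$ has a maximizer $w$.

Let $x=c-R(\beta\circ w)$. Stationarity says that $\mathbb E\beta_nx_n=0$ for all $n$. It follows that $\mathbb E(x-c)^TQ(x-c)=\Phi(w)\le1$ and

$$(\mathbb Ex_n)^2=\big(\mathbb E(1-\beta_n)x_n\big)^2\le(1-z_n)\,\mathbb Ex_n^2.$$

Thus $x$ is feasible in (4.1) with value at least $\sum_nz_n$. ∎

### 4.3 The distribution of the optimal solution

From now on, $Z$ attains $E_0(K^*)$, with ties broken by a fixed rule, and $u,v$ are given by (4.2). Let $t$ be the smallest multiple of $1/N$ with $t\ge\max_{n\in Z}|v_n|$. We first show that $Z$ is almost determined by thresholding $v$ at $t$.

**Lemma 4.5** *There is a constant $C_0$ such that w.h.p. $t\sim\alpha$, $0\le1-F(Z)\le2t^2$, and*

$$(1-C_0\alpha)\,t\le|v_n|\le3/2\qquad\text{for all }n\notin Z. \tag{4.4}$$

*Proof* Let $U$ consist of the $\lfloor2N\alpha\rfloor$ indices with smallest $|c_n|$. This set is independent of $H$. Applying Lemma 2.2(a) to each $U\cup\{n\}$ and using (2.3) gives $\|A_{nU}\|^2\le C\alpha$ for all $n$. By (2.5) and (2.7), $|Z\setminus U|\le C\sqrt{\alpha\ell}/\alpha^2=O(\sqrt{N\ell})$. Bounding the corresponding entries by (2.3), we obtain

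$$\|A_{nZ}\|^2\le C\alpha\quad\text{for all }n. \tag{4.5}$$

Since $\|u\|=O(1)$, we have $|v_n-c_n|=o(1)$ uniformly, and so $|v_n|\le3/2$.

Take $i\in Z$ and $n\notin Z$, and let $Z'=Z\setminus\{i\}$. For $k,k'\in\{i,n\}$ put

$$\hat c_k=c_k-R_{kZ'}R_{Z'Z'}^{-1}c_{Z'},\qquad\hat R_{kk'}=R_{kk'}-R_{kZ'}R_{Z'Z'}^{-1}R_{Z'k'}.$$

By (2.3), (2.4) and (4.5), $\hat R=I+O(\alpha)$. Block elimination gives

$$F(Z'\cup\{k\})=F(Z')+\hat c_k^2/\hat R_{kk},\qquad v_i=\hat c_i/\hat R_{ii},\qquad v_n=\hat c_n-\hat R_{ni}v_i.$$

Optimality of $Z$ implies $\hat c_n^2/\hat R_{nn}\ge\hat c_i^2/\hat R_{ii}$, and therefore

$$|v_n|\ge(1-C\alpha)|v_i|. \tag{4.6}$$

Fix a small $\epsilon>0$. By (2.4), $\|(v-c)_{Z\cup U}\|^2\le C\alpha\ell$. So $|v_n-c_n|\le\epsilon\alpha$ for all but $o(N\alpha)$ indices in $Z\cup U$. By (2.5) and $|Z|\sim N\alpha$, at least $\epsilon N\alpha/2$ indices in $Z$ have $|c_n|\ge(1-\epsilon)\alpha$. Likewise, at least $\epsilon N\alpha/2$ indices in $U\setminus Z$ have $|c_n|\le(1+\epsilon)\alpha$. Combined with (4.6), this shows that

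$$\max_{n\in Z}|v_n|\sim\min_{n\notin Z}|v_n|\sim\alpha .$$

Thus $t\sim\alpha$, and (4.4) follows from (4.6) because $1/N\le\alpha t$.

Finally, let $n\notin Z$ minimize $|v_n|$. Maximality of $K^*$ and (4.5) give $F(Z)\le1<F(Z\cup\{n\})=F(Z)+(1+O(\alpha))v_n^2$. ∎

The vector $v$ depends on $H$ through the solution of a combinatorial problem. The following lemma removes this dependence for sufficiently rare events. Changing variables to local fields is familiar from the counting of metastable states in spin glasses [17], and the transfer of rare events between two models is in the spirit of [1]. Here the coordinates carry their original labels.

**Lemma 4.6** *For each multiple $t'$ of $1/N$ in $[\alpha/2,2\alpha]$, let $\mathcal B_{t'}$ be a measurable set of pairs $(H,v)$ that depends on $v$ only through the numbers $\min(|v_n|,1/2)$. Let $v'$ be uniform on $[-1,1)^N$ and independent of $H$. Then*

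$$\Pr\{t\in[\alpha/2,2\alpha],\ (H,v)\in\mathcal B_t\}\le o(1)+e^{CN\alpha^2}\max_{t'}\Pr\{(H,v')\in\mathcal B_{t'}\}^{1/2}.$$

*Proof* Fix $H$, a value $t'$ and a set $Z'$ with complement $Y'$. Consider those $c\in[-1,1)^N$ for which $Z=Z'$, $t=t'$ and (4.4) holds. Map each such $c$ to the vector $v'\in[-1,1)^N$ congruent to $v$ modulo 2. Since $|v_n|\le3/2$, this reduction preserves $v_{Z'}$ and every $\min(|v_n|,1/2)$.

The map is injective, because

$$c_{Z'}=R_{Z'Z'}v'_{Z'},\qquad c_{Y'}\equiv v'_{Y'}+R_{Y'Z'}v'_{Z'}\pmod 2.$$

It is a linear map of determinant $1/\det R_{Z'Z'}$ followed by piecewise translations. As $R$ has unit diagonal, Hadamard's inequality gives $\det R_{Z'Z'}\le1$. So the map does not decrease volume. Every point of its image satisfies

$$\{n:|v_n'|<(1-C_0\alpha)t'\}\subseteq Z'\subseteq\{n:|v_n'|\le t'\}.$$

For a given $v'$, these inclusions hold for exactly $2^\xi$ sets $Z'$, where $\xi$ counts the indices with $(1-C_0\alpha)t'\le|v_n'|\le t'$. Summing over $Z'$ and averaging over $H$ yields

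$$\Pr\{t=t',\ (4.4)\text{ holds},\ (H,v)\in\mathcal B_{t'}\}\le\mathbb E\big[2^\xi\,1_{\mathcal B_{t'}}(H,v')\big].$$

Now $\mathbb E4^\xi=(1+3C_0\alpha t')^N\le e^{CN\alpha^2}$. Apply the Cauchy–Schwarz inequality, sum over the at most $N$ values of $t'$, and use Lemma 4.5. ∎

To state the properties that will be transferred, set

$$\tau=\alpha\ell^{5/4},\qquad m=\lceil N\alpha\tau\rceil,\qquad b=s^2t\ell/3,$$

$$\nu_n=\min(|v_n|,1/2)/t,\qquad r_n=|\nu_n-1|,\qquad h_n=|\nu_n^2-1|=r_n(1+\nu_n).$$

Let $T_j=\{n:r_n\le2^j\tau\}$ for $0\le j\le J$, where $J\le\ell$ is the least integer with $2^J\tau\ge1/t$. Thus $T_J=[N]$, and $T_0$ contains the nearly undecided coordinates. Put $P=[N]\setminus T_0$ and $P'=\{n\in P:r_n\le1/\ell\}$. Let $G$ denote $\operatorname{Diag}(1/h_n)$, restricted to $P$ or $P'$ as the context requires. The scales are chosen so that

$$\sqrt{\alpha\tau}=o(b),\qquad b=o(\tau),\qquad m\alpha=O(\ell^{5/4}),\qquad m\sqrt{\alpha\tau}=O(\ell^{15/8}). \tag{4.7}$$

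**Lemma 4.7** *The following hold w.h.p.*

*(a) For all $j$, $|T_j|\le C2^jm$ and $\|A_{T_jT_j}\|^2\le C2^j\alpha\tau$. Moreover, $\|A_{UU}\|^2\le C(j+1)\alpha\tau$ whenever $T_0\subseteq U\subseteq T_j$ and $|U\setminus T_0|\le m$.*

*(b) For every interval $\mathcal I\subseteq[1-\tau,1+\tau]$, the number of $n$ with $\nu_n\in\mathcal I$ differs from $Nt|\mathcal I|$ by at most $N\alpha^2\ell^{3/4}$.*

*(c) $\|A_{T_0P}GA_{PT_0}-bI\|=o(b)$, and the same holds with $P'$ in place of $P$.*

*Proof* It suffices to prove the statements with $H$ in place of $A$, and with the explicit bound $\alpha\ell^{3/4}$ in (c). Indeed, (2.3) gives $\|A-H\|^2=o(\alpha\tau)$ and $\|G\|\,\|A-H\|^2=o(\alpha)$. By Lemma 4.6, it then suffices to take a fixed $t\in[\alpha/2,2\alpha]$ and a uniform $v$ independent of $H$, and to bound the failure probability by $\exp(-N\alpha^2\ell^{1/4}/C)$. In that model the $\nu_n$ are independent, with density $t$ on $[0,1/(2t))$ and an atom of mass $1/2$ at $1/(2t)$.

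For (a), $\Pr\{n\in T_j\}\le C2^j\alpha\tau$. Chernoff's bound gives $|T_j|\le C2^jm$ except with probability $e^{-m}$. Given $v$, there are then at most $(C2^j)^m$ sets $U$ to consider. Apply Lemma 2.2(a) to $T_j$ with $k=C2^jm$, and to each $U$ with $k$ a sufficiently large multiple of $(j+1)m$. The total failure probability is at most $C\ell e^{-m}$.

For (b), each count is binomial with mean at most $Cm$. By Bernstein's inequality, it deviates from its mean by half the allowed amount with probability at most $2\exp(-N\alpha^2\ell^{1/4}/C)$. A union bound over intervals with endpoints on a grid of mesh at most $1/N$ gives the claim.

For (c), $\operatorname{tr}G$ is a sum of $N$ independent terms in $[0,1/\tau]$. Integrating $1/|\nu^2-1|$ shows that its mean is $Nt(\log(1/\tau)+O(1))$ for $P$ and $Nt(\log(1/(\ell\tau))+O(1))$ for $P'$. Both equal $Nt(\ell/3+O(\log\ell))$. By Chernoff's bound, the relative deviation from the mean is at most $\ell^{-1/2}$ except with probability $2e^{-m/C}$. Now condition on $v$ and apply Lemma 2.2(b) with $U=T_0$ and $k=Cm$. Here $\mu=b+O(\alpha\sqrt\ell)$ and $\theta=O(\alpha)$, so the total error is $O(\alpha\sqrt\ell)$. ∎

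For the rest of the section, fix an instance satisfying the conclusions of Lemmas 4.5 and 4.7. Lemma 2.3 with $a=C\sqrt{\alpha\tau}$ and $\theta=\tau/2$ gives

$$\|G^{1/2}A_{PP}G^{1/2}\|\le C\ell^{-1/8}. \tag{4.8}$$

If $f\ge0$ is unimodal on $[1-\tau,1+\tau]$, integrating Lemma 4.7(b) over its level sets gives

$$\Big|\sum_{n\in T_0}f(\nu_n)-Nt\int_{1-\tau}^{1+\tau}f\Big|\le N\alpha^2\ell^{3/4}\sup f. \tag{4.9}$$

In particular, if $b'$ is a fixed positive multiple of $b$, then $Nt^3\to3$ implies

$$\sum_{n\in T_0}\frac{(b'-h_n)_+^2}{4b'}\sim\frac{Nt\,b'^2}{12}\sim\Big(\frac{b'}{b}\Big)^2\Delta. \tag{4.10}$$

### 4.4 An enclosing ellipsoid

*Proof (Theorem 4.2, upper bound)* Fix $\epsilon\in(0,1/4)$ and let $b'=(1+2\epsilon)b$. Set

$$\delta_n=b'\quad(n\in T_0),\qquad\delta_n=(1-\epsilon)h_n\quad(n\in P).$$

We have $\|A_{T_0T_0}\|=o(b)$ and $(1-\epsilon)^{-1}<1+2\epsilon$. Lemma 2.3, applied to $G/(1-\epsilon)$, and Lemma 4.7(c) therefore give $\operatorname{Diag}(\delta)\succeq A$.

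For $n\in T_0$, let $\eta_n=1-\nu_n^2$, and let $\zeta_n$ be the point of $[0,1]$ nearest to $(1+\eta_n/b')/2$. We apply Lemma 4.3 with $y_n=(\zeta_n-1_Z(n))v_n$ on $T_0$ and $y_P=0$. Since $\|y\|^2\le Cmt^2$, Lemma 4.7(a) and (4.7) give

$$|y^TAy|+\sum_{n\in T_0}\big(t|p_n|+p_n^2\big)\le Ct^2m\sqrt{\alpha\tau}=o(t^2\ell^2).$$

First consider $n\in T_0$. Here $\tilde u_n=\zeta_nv_n$ and $\tilde x_n=(1-\zeta_n)v_n-p_n$. By (4.4), $1_Z(n)\eta_n\ge(\eta_n)_+-C\alpha$. Also $b'\nu_n^2=b'+o(\alpha)$. Hence

$$\psi_n\le t^2\Big[\max\{b'\zeta_n^2,\ \eta_n+b'(1-\zeta_n)^2\}-(\eta_n)_+\Big]+C\big(\alpha t^2+t|p_n|+p_n^2\big).$$

By the choice of $\zeta_n$, the square bracket equals $(b'-h_n)_+^2/(4b')$. Thus (4.7) and (4.10) give

$$\sum_{n\in T_0}\psi_n\le t^2\big((1+2\epsilon)^2\Delta+o(\ell^2)\big).$$

Next consider $n\in P$. By (4.4), $n\in Z$ exactly when $\nu_n<1$. We claim that

$$\psi_n\le(2t|p_n|-\epsilon r_nt^2)_+. \tag{4.11}$$

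If $n\in Z$, then $\tilde u_n=v_n$ and $\tilde x_n=-p_n$. So $\psi_n$ is the larger of $\delta_nv_n^2-t^2h_n-2v_np_n$ and $-p_n^2/(1+\delta_n)$, and (4.11) follows. If $n\notin Z$, then $\tilde u_n=0$ and

$$\psi_n=\Big(t^2-\frac{(v_n-p_n)^2}{1+\delta_n}\Big)_+\le2t\big(t\sqrt{1+\delta_n}-t\nu_n+|p_n|\big)_+.$$

In this case (4.11) follows from $\sqrt{1+\delta_n}=\sqrt{\nu_n^2-\epsilon h_n}\le\nu_n-\epsilon r_n/2$.

It remains to sum (4.11) over the shells $T_j\setminus T_{j-1}$. By Lemma 4.7(a), any set $U$ of at most $m$ indices in shell $j$ satisfies

$$\|p_U\|^2\le C(j+1)\,\alpha\tau\,mt^2. \tag{4.12}$$

An index in this shell with $\psi_n>0$ has $|p_n|>\epsilon2^{j-2}\tau t$. Since $\tau/\alpha\to\infty$, (4.12) shows that there are fewer than $m$ such indices, for large $N$ and all $j$. So (4.12) applies to the set of all of them. Each has $\psi_n\le p_n^2/(\epsilon r_n)$, and therefore

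$$\sum_{n\in P}\psi_n\le\frac{Cm\alpha t^2}{\epsilon}\sum_{j\ge1}(j+1)2^{-j}=o(t^2\ell^2).$$

Lemmas 4.3 and 4.5 now yield $K_f-K^*\le(1+2\epsilon)^2\Delta+o(\ell^2)$. Since $s\ge1/L$ and $\epsilon$ is arbitrary, $K_f-K^*\le(1+o(1))\Delta$. ∎

### 4.5 A matching fractional solution

*Proof (Theorem 4.2, lower bound)* Fix $\epsilon\in(0,1/4)$. We construct a vector $\beta$ for Lemma 4.4 that depends on a parameter $\kappa\in[-\epsilon,\epsilon]$. All estimates are uniform in $\kappa$. Let $\chi_n=-1$ on $Z$ and $\chi_n=1$ elsewhere. For $n\in T_0$ put

$$\phi_n^0=\tfrac12(1-h_n/b)_+,\qquad\phi_n=(1+\kappa\chi_n)\phi_n^0.$$

Apply (4.9) on each side of $\nu=1$. By (4.4) and Lemma 4.7(b), only $O(N\alpha^2\ell^{3/4})$ indices outside $Z$ have $\nu_n\le1$. Hence

$$\sum_{n\in T_0\cap Z}\phi_n^0\sim\sum_{n\in T_0\setminus Z}\phi_n^0\sim\frac{Ntb}{8}. \tag{4.13}$$

Let $\omega_n$, $n\in T_0$, be independent centered auxiliary variables with variances $v_n^2\phi_n(1-\phi_n)$. Define the response

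$$\omega_{P'}=GA_{P'T_0}\,\omega_{T_0}.$$

For $n\in P'$ in shell $j$, Lemma 4.7(a) gives

$$\mathbb E\omega_n^2\le t^2\|A_{nT_0}\|^2/h_n^2\le C(j+1)4^{-j}(\alpha/\tau)\,t^2=o(t^2).$$

Since $v_n^2\sim t^2$ uniformly on $P'$, the equation $v_n^2\phi_n(1-\phi_n)=\mathbb E\omega_n^2$ has a smaller root $\phi_n=o(1)$. This defines $\phi_n$ on $P'$, continuously in $\kappa$. Outside $T_0\cup P'$ set $\phi_n=\omega_n=0$. Finally let

$$z_n=1_Z(n)+\chi_n\phi_n,\qquad\beta_n=z_n+\omega_n/v_n,$$

omitting the last term outside $T_0\cup P'$. Then $\mathbb E\beta_n=z_n$ and $\operatorname{Var}\beta_n=z_n(1-z_n)$, as required. In Lemma 4.4 we have $y=\bar y+\omega$ with $\bar y_n=\chi_n\phi_nv_n$. We take $T=T_j$ for the least $j$ with $2^j\tau\ge1$. This set contains $Z\cup T_0\cup P'$ and satisfies $\|A_{TT}\|^2\le C\alpha$.

We now estimate the terms of (4.3). By Lemma 4.7(c) and (4.13),

$$\mathcal W:=\mathbb E\sum_{n\in P'}h_n\omega_n^2=\mathbb E\,\omega_{T_0}^TA_{T_0P'}GA_{P'T_0}\omega_{T_0}\sim bt^2\sum_{n\in T_0}\phi_n(1-\phi_n)=O(t^2\ell^2).$$

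It follows that

$$t^2\sum_{n\in P'}h_n\phi_n\sim\mathcal W,\qquad\sum_{n\in P'}\phi_n=O(\ell^2/\tau)=o(Ntb). \tag{4.14}$$

Hence $\mathbb E\|y\|^2=\sum_nv_n^2\phi_n=O(t^2Ntb)$, and the last term on the left of (4.3) is $O(t^2\ell)$.

In $\mathbb E\,\omega^TA\omega$, the $T_0T_0$ block contributes nothing, because $A$ has zero diagonal. The two off-diagonal blocks contribute $2\mathcal W$. By (4.8), the $P'P'$ block contributes $o(\mathcal W)$.

In $\bar y^TA\bar y$, the $T_0T_0$ block is $O(t^2m\sqrt{\alpha\tau})=o(t^2\ell^2)$. For the remaining blocks, (4.14) and Lemma 4.7(c) give

$$\|G^{-1/2}\bar y_{P'}\|^2=\sum_{n\in P'}h_n\phi_n^2v_n^2=o(t^2\ell^2),\qquad\|G^{1/2}A_{P'T_0}\bar y_{T_0}\|^2\le2b\|\bar y_{T_0}\|^2=O(t^2\ell^2).$$

By the Cauchy–Schwarz inequality and (4.8), these blocks are also $o(t^2\ell^2)$. Altogether, $\mathbb E\,y^TAy=2\mathcal W+o(t^2\ell^2)$.

Put $k(\kappa)=\sum_n\chi_n\phi_n=\sum_nz_n-K^*$. Then

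$$\sum_n(z_n-1_Z(n))v_n^2\le t^2\Big(k(\kappa)+\sum_nh_n\phi_n\Big).$$

Combining these estimates with $F(Z)\le1$, the left side of (4.3) is at most

$$1+t^2\Big[k(\kappa)-\sum_{n\in T_0}\big(b\phi_n(1-\phi_n)-h_n\phi_n\big)+o(\ell^2)\Big].$$

The $n$th summand equals $(1-\kappa^2)(b-h_n)_+^2/(4b)$. By (4.10), the square bracket is therefore at most $k(\kappa)-(1-\epsilon^2)\Delta+o(\ell^2)$.

By (4.13) and (4.14), $k(\kappa)=(\kappa/4+o(1))Ntb$. This function is continuous and $Ntb/\Delta\to\infty$, so some $\kappa\in[-\epsilon,\epsilon]$ gives $k(\kappa)=(1-\epsilon)\Delta$. For this value, (4.3) holds when $N$ is large. Lemma 4.4 yields $K_p-K^*\ge(1-\epsilon)\Delta$. Together with Proposition 4.1 and the upper bound, this proves Theorem 4.2. ∎

## 5 Conclusion and future work

The gap of the diagonal relaxation was determined on random instances, with and without the requirement that the two ellipsoids share a center. Dropping the requirement reduces the gap from about $s\sqrt N$ to about $s^4(\log N)^2/36$, and no coordinate-aligned enclosing ellipsoid does better. A single semidefinite program thus certifies the optimal cardinality of these instances to within $O(\log^2N)$.

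The results are asymptotic. The relative errors in the proof of Theorem 4.2 decay only as powers of $\log N$, so no accuracy is claimed at the dimensions tested in [20]. Assumption 2.1 also excludes the $1/\lambda$ and uniform eigenvalue ensembles of [20] when their condition numbers grow. Extensions to those ensembles, and to deterministic $Q$ with only $c$ random, remain open. It is also natural to ask whether additional valid inequalities can cut off the solution of Sect. 4.5 and reduce the gap to a constant.

## References

1. Achlioptas, D., Coja-Oghlan, A.: Algorithmic barriers from phase transitions. In: Proc. 49th FOCS, pp. 793–802 (2008)
2. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer (2007)
3. Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys. **325**, 333–366 (2014)
4. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)
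5. Cifuentes, D., Li, Z.: Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215 (2026)
6. Buchheim, C., Hübner, R., Schöbel, A.: Ellipsoid bounds for convex quadratic integer programming. SIAM J. Optim. **25**, 741–769 (2015)
7. Dong, H., Chen, K., Linderoth, J.: Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083 (2015)
8. Esfandiari, H., Hajiaghayi, M.: Optimal rank and stability of random semidefinite programs. arXiv:2612.48601
9. Frangioni, A., Gentile, C.: Perspective cuts for a class of convex 0-1 mixed integer programs. Math. Program. **106**, 225–236 (2006)
10. Gao, J., Li, D.: Cardinality constrained linear-quadratic optimal control. IEEE Trans. Autom. Control **56**, 1936–1941 (2011)
11. Gao, J., Li, D.: Optimal cardinality constrained portfolio selection. Oper. Res. **61**, 745–761 (2013)
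12. Han, S., Gómez, A., Atamtürk, A.: The equivalence of optimal perspective formulation and Shor's SDP for quadratic programs with indicator variables. Oper. Res. Lett. **50**, 195–198 (2022)
13. Lehner, F.: Computing norms of free operators with matrix coefficients. Amer. J. Math. **121**, 453–486 (1999)
14. Lueker, G.S.: On the average difference between the solutions to linear and integer knapsack problems. In: Applied Probability–Computer Science: The Interface, vol. 1. Birkhäuser (1982)
15. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
16. Montanari, A., Sen, S.: Semidefinite programs on sparse random graphs and their application to community detection. In: Proc. 48th STOC, pp. 814–827 (2016)
17. Bray, A.J., Moore, M.A.: Metastable states in spin glasses. J. Phys. C **13**, L469–L476 (1980)
18. Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean relaxations. Math. Program. **151**, 63–87 (2015)
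19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
20. Wei, D.: On two relaxations of quadratically-constrained cardinality minimization. arXiv:1210.5225 (2012)
21. Zheng, X., Sun, X., Li, D.: Improving the performance of MIQP solvers for quadratic programs with cardinality and minimum threshold constraints: A semidefinite program approach. INFORMS J. Comput. **26**, 690–703 (2014)
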